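# Minimax $\ell_a$ Rates for High-Dimensional Precision Matrix Testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Unbiased U-statistics of even order $a$ detect a difference between two $p\times p$ covariance matrices once the $a$th powers of its entries sum to order $pn^{-a/2}$. He, Xu, Wu and Pan left open the extension to precision matrices, where biases can accumulate over the entries. We determine how far the rate extends. Consider two Gaussian samples of size $2n$ whose precision matrices have spectra bounded above and below and at most $s$ nonzero entries per row, with $3\le s\le p^{1/2-\eta}$ and $s\log^3p\le n$. For every fixed $a\ge4$, the minimax separation in the $a$th power of the entrywise $\ell_a$-norm is of order
$$pn^{-a/2}\{1+s^{a-1}(\log p/n)^{a/2}\}.$$
The covariance rate is therefore attainable if and only if $s=O\{(n/\log p)^{a/(2a-2)}\}$. Our optimal test adapts to $s$ but uses exhaustive search. A polynomial-time version attains the covariance rate when $s=O(\sqrt n/\log p)$. For $s\ge\sqrt n$, polynomial statistics of degree at most $\eta\log p$, judged by their standardized mean shift, lose a factor of order at least $(s/\sqrt n)^{a-2}$ against that rate.

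## 1. Introduction

**Motivation.** He, Xu, Wu and Pan [7] test whether a high-dimensional parameter vanishes by estimating, without bias, the sum of the $a$th powers of its entries. Small orders suit dense alternatives, and large orders suit sparser ones. For covariance matrices, their power analysis identifies the detectable size of this sum as
$$\nu_a=pn^{-a/2},$$
with no relation required between $n$ and $p$.

In their Section 5 they single out the precision matrix as a case that the construction does not cover. They suggest inserting the nearly unbiased estimators of Xia, Cai and Cai [13], and they name the accumulation of bias as the obstacle. This paper determines how much of that obstacle no test can remove.

**U-Statistics for a Differential Network.** Let $\Omega_x=\Sigma_x^{-1}$ and $\Omega_y=\Sigma_y^{-1}$ be two precision matrices, and put
$$D=\Omega_x-\Omega_y,\qquad \Delta=\Sigma_y-\Sigma_x,\qquad\text{so that}\quad D=\Omega_x\Delta\Omega_y. \tag{1.1}$$
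Given independent estimates $\hat\Omega_x,\hat\Omega_y$, the entries of $\hat\Omega_x\Delta\hat\Omega_y$ have unbiased kernels, and they all vanish when $D=0$. Hence the bias need not affect the size of a test. It does affect the power, because $\hat\Omega_x\Delta\hat\Omega_y$ can be small in entries where $D$ is large.

**Related Literature.** For $a=2$ and bounded spectra, the problem reduces to covariance testing in the Frobenius norm [3, 11]. The maximum-type test of [13] keeps the row sparsity below $\sqrt n$. Ren, Sun, Zhang and Zhou [12] use the same parameter class as we do. They show that estimating one entry at rate $n^{-1/2}$ requires $s=O(\sqrt n/\log p)$. Their construction, which hides $s$ weak edges at one vertex, is the starting point of our lower bound.

Zhang, Wang and Shao [15] generalize the statistics of [7], still with unbiased kernels. Lower bounds for detecting a change of graph appear in [5], and identity (1.1) underlies the direct estimator in [16]. Computational barriers are known for sparse matrix detection in spectral norm [4] and for sparse canonical correlation [6]. Xie and Huang [14] study such a barrier for one linear functional in moderately sparse regression. We know of no earlier minimax rate for precision matrix testing with $2<a<\infty$.

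**Our Contributions.** Under the assumptions in the abstract, and with $L=\log p$, we obtain the following bounds for fixed $a\ge4$.

| Class of procedures | Separation divided by $\nu_a$ | Sparsity that permits the rate $\nu_a$ |
|---|---|---|
| All tests | of order $1+s^{a-1}(L/n)^{a/2}$ | exactly $s\lesssim(n/L)^{a/(2a-2)}$ |
| A polynomial-time test | $\lesssim 1+(sL/\sqrt n)^{a-2}$ | $s\lesssim\sqrt n/L$ suffices |
| Low-degree polynomials (mean shift) | $\gtrsim(s/\sqrt n)^{a-2}$ if $s\ge\sqrt n$ | $s\lesssim\sqrt n$ is necessary |

Thus some accumulation of bias is unavoidable. It sets in at a sparsity well above the limit for entrywise inference, namely at $(n/L)^{2/3}$ for $a=4$ and at $(n/L)^{3/5}$ for $a=6$.

Section 2 states the results, and Section 3 discusses their limits. Appendix A proves the theorems, and Appendix B proves the lemmas.

## 2. Two-Sample Precision Matrix Testing

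We observe independent samples $x_1,\dots,x_{2n}\sim\mathcal N(0,\Sigma_x)$ and $y_1,\dots,y_{2n}\sim\mathcal N(0,\Sigma_y)$. Unknown means can be removed by differencing pairs of observations, which halves the sample size.

Fix $B>1$. Let $\mathcal G(s)$ be the set of symmetric $p\times p$ matrices with spectrum in $[1/B,B]$ and at most $s$ nonzero entries in each row. Write $\|M\|_a^a=\sum_{j,k}|M_{jk}|^a$, and let $\|\cdot\|_F$ and $\|\cdot\|_{\rm op}$ be the Frobenius and operator norms. The risk of a test $\phi$ is
$$\mathcal R_a(\phi,\varepsilon)=\sup_{D=0}P(\phi=1)+\sup_{\|D\|_a^a\ge\varepsilon}P(\phi=0),$$
where both suprema range over $\Omega_x,\Omega_y\in\mathcal G(s)$. For a fixed $\gamma\in(0,1)$, let $\varepsilon_a^*$ be the infimum of those $\varepsilon$ for which some test has risk at most $\gamma$.

**Condition 2.1** (Sparsity assumption). For a fixed $\eta\in(0,1/2)$, we have $3\le s\le p^{1/2-\eta}$ and $s\log^3p\le n$.

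The first part is essentially the assumption used for the lower bound in [12]. The second is stronger than theirs by two logarithmic factors. We set
$$L=\log p,\qquad b=sL/n,\qquad \psi_a=\nu_a\{1+s^{a-1}(L/n)^{a/2}\},$$
so that $b\le L^{-2}$. All constants, including those in $\lesssim$ and $\asymp$, depend only on $B,\eta,\gamma$ and the fixed orders. All statements hold for $p$ larger than such a constant.

### 2.1. Minimax Lower Bound

**Theorem 2.1.** *Under Condition 2.1, for every fixed $a\ge2$ there is $c>0$ such that every test satisfies $\mathcal R_a(\phi,c\psi_a)>\gamma$.*

The second term of $\psi_a$ equals $(p/s)(s\sqrt L/n)^a$, and this form describes the construction. In both populations, about $p/s$ variables each have $s$ correlations of order $\sqrt{L/n}$. In the second population, as many further variables acquire correlations of order $n^{-1/2}$ with the same neighbours. Each resulting pair of variables is uncorrelated, but its precision entry is of order $s\sqrt L/n$.

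The shared correlations are numerous enough to be detected collectively. They must therefore be present under the null hypothesis as well, and the proof compares two mixtures.

### 2.2. Adaptive Testing and Power Analysis

Let $\|M\|_{(k)}$ be the supremum of $|u^\top Mw|$ over unit vectors $u,w$ with at most $k$ nonzero entries, and define
$$\Lambda(M)=\max_{1\le k\le n/L}\frac{\|M\|_{(k)}}{\sqrt{kL/n}}.$$
Let $S_x,S_y$ be the sample second-moment matrices of the first $n$ observations in each sample. Let $S_x',S_y'$ be those of the last $n$. The constants $K$ and $K_0$ below come from Lemmas A.1 and A.2.

Among symmetric matrices $\Omega$ with spectrum in $[1/B,B]$ and $\Lambda(\Omega S_x-I)\le K_0$, let $\hat\Omega_x$ be a measurable choice with the smallest maximal number of nonzero entries per row. If there is no such matrix, put $\hat\Omega_x=I$. Define $\hat\Omega_y$ in the same way.

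For matrices $M_1,M_2$, put $Z_i=M_1(y_{n+i}y_{n+i}^\top-x_{n+i}x_{n+i}^\top)M_2$. The statistic of [7] with this kernel is
$$\mathcal U_a(M_1,M_2)=\frac{(n-a)!}{n!}\sum_{j,k=1}^p\ \sum_{\substack{i_1,\dots,i_a\le n\\ \text{distinct}}}\ \prod_{t=1}^a(Z_{i_t})_{jk}.$$
Fix an even integer $A\ge4$. The test $\phi_A$ rejects if any of the following five inequalities holds:
$$\mathcal U_2(I,I)>K\nu_2,\qquad \mathcal U_A(I,\hat\Omega_y)>K\nu_A,\qquad \mathcal U_A(\hat\Omega_x,\hat\Omega_y)>K\nu_A,$$
$$\Lambda(S_y'-S_x')>2K_0,\qquad \Lambda\{\hat\Omega_x(S_y'-S_x')\}>2K_0.$$

**Theorem 2.2.** *Under Condition 2.1, there is $C$ such that $\mathcal R_a(\phi_A,C\psi_a)\le\gamma$ for $a=2$ and for every real $a\in[4,A]$.*

The test depends on neither $s$ nor $a$. The statistic with two estimated factors is the direct analogue of the covariance statistic. The statistic with one estimated factor controls the column norms of $D$, which govern the bias. Together, Theorems 2.1 and 2.2 give the main result.

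**Corollary 2.1.** *Under Condition 2.1, $\varepsilon_a^*\asymp\psi_a$ for $a=2$ and for every fixed $a\ge4$. In particular, for $a\ge4$,*
$$\varepsilon_a^*=O(pn^{-a/2})\quad\text{if and only if}\quad s=O\{(n/\log p)^{a/(2a-2)}\}.$$

**Remark 2.1.** The bias term for estimating one entry is $b$ [12]. One undetectable entry of that size in every row would contribute $pb^a$. The actual contribution is smaller by the factor $sL^{a/2}$.

### 2.3. Computation

The norm $\Lambda$ involves a search over supports. We can avoid this search at some cost in power.

**Theorem 2.3.** *Under Condition 2.1, for every even $A\ge4$ there is a polynomial-time test $\tilde\phi_A$, depending on $s$, such that for all real $a\in[2,A]$,*
$$\mathcal R_a\big(\tilde\phi_A,\ C\nu_a\{1+(sL/\sqrt n)^{a-2}\}\big)\le\gamma.$$

The power criterion in [7] is the mean shift of a statistic divided by its standard deviation. Under this criterion, the next theorem shows that polynomial statistics of low degree incur the same cost, up to logarithmic factors. Let $\mathbb E_0$ and $\operatorname{var}_0$ refer to $\Omega_x=\Omega_y=I$.

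**Theorem 2.4.** *Assume Condition 2.1 and $s\ge\sqrt n$, and fix $a\ge2$. There is $c>0$ with the following property. For every polynomial $f$ in the data of degree at most $\eta L\log(es^2/n)$, there exist $\Omega_x,\Omega_y\in\mathcal G(s)$ such that*
$$\|D\|_a^a\ge c\,\nu_a(s/\sqrt n)^{a-2}\qquad\text{and}\qquad \mathbb Ef-\mathbb E_0f\le\gamma\sqrt{\operatorname{var}_0f}.$$

The theorem covers every U-statistic of fixed order with a polynomial kernel of fixed degree, including cyclic products of sample covariances. For $a\ge4$ and $\sqrt n\ll s\lesssim(n/L)^{a/(2a-2)}$, the rate $\nu_a$ is attainable, but none of these statistics attains it under this criterion. Covariance testing in $\ell_a$ has no such gap for even $a$, by Lemma A.1 and the remark at the end of Section A.1.

## 3. Discussion

The results concern rates for Gaussian data. We have not optimized the constants or derived limiting distributions. For $2<a<4$ the lower bound holds, but we have not matched it beyond the range $s\lesssim\sqrt n/L$ covered by Theorem 2.3. The exact rate for $s>p^{1/2-\eta}$ also remains open.

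Theorem 2.4 is an unconditional statement about polynomials, proved by the low-degree method [9, 10]. It is evidence for a computational barrier, and it is not a lower bound for all polynomial-time algorithms.

## Appendix A. Proofs

### A.1. Proof of Theorem 2.1

Put $N=2n$. Both lower bounds use three elementary facts.

First, if $u\perp v$, $\|v\|_2=1$ and $\|u\|_2<1$, then $I+uv^\top+vu^\top$ has extreme eigenvalues $1\pm\|u\|_2$, and its inverse is
$$I+\frac{uu^\top+\|u\|_2^2vv^\top-uv^\top-vu^\top}{1-\|u\|_2^2}. \tag{A.1}$$

Second, let $\ell_\Gamma$ be the likelihood ratio of $N$ centered Gaussian observations with covariance $\begin{pmatrix}I&\Gamma\\ \Gamma^\top&I\end{pmatrix}$, relative to the standard Gaussian law $\Phi$. For $\|\Gamma\|_{\rm op},\|\Gamma'\|_{\rm op}<1$, a Gaussian integral gives
$$\mathbb E_\Phi(\ell_\Gamma\ell_{\Gamma'})=\det(I-\Gamma\Gamma'^\top)^{-N}. \tag{A.2}$$

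Third, let $\kappa$ be the overlap of a uniform $r$-subset of a $q$-element set with a fixed set of at most $r$ points. A union bound gives
$$P(\kappa=h)\le(r^2/q)^h/h!. \tag{A.3}$$

*Step I: the priors.* Let $r=s-2$ and $m=\lfloor c_0p/r\rfloor$, where $c_0\le1/16$ is small. Choose disjoint sets of coordinates $\mathcal J,\mathcal C,\mathcal K_1,\dots,\mathcal K_m$, with $|\mathcal J|=|\mathcal C|=\lfloor p/3\rfloor$ and $|\mathcal K_l|=r$. Draw the following four collections independently:

- uniformly chosen distinct indices $j_1,\dots,j_m\in\mathcal J$;
- uniformly chosen disjoint $r$-subsets of $\mathcal C$, whose indicators divided by $\sqrt r$ are denoted by $v_1,\dots,v_m$;
- independent Bernoulli$(1/2)$ variables $\xi_l$;
- independent uniform indices $k_l\in\mathcal K_l$.

Set $\alpha^2=\eta Lr/(4N)$ and $\beta^2=r/N$. Define
$$u_l^0=\alpha\xi_le_{j_l},\qquad u_l^1=u_l^0+\beta e_{k_l},\qquad \Sigma^i=I+\sum_{l=1}^m\{u_l^iv_l^\top+v_l(u_l^i)^\top\}.$$
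The null prior takes $\Sigma_x=\Sigma_y=\Sigma^0$. The alternative prior takes $\Sigma_x=\Sigma^0$ and $\Sigma_y=\Sigma^1$. Write $Q$ and $P$ for the respective mixture laws of the data.

The blocks occupy disjoint sets of at most $s$ coordinates, and $\alpha^2+\beta^2\le b\le L^{-2}$. Hence both inverses belong to $\mathcal G(s)$. Row $k_l$ of $(\Sigma^0)^{-1}$ is $e_{k_l}^\top$, so under the alternative (A.1) gives
$$\|D\|_a^a\ge mrN^{-a/2}+(\alpha\beta)^a\sum_l\xi_l.$$
By Chebyshev's inequality, this is at least $c\psi_a$ with probability at least $1-4/m$.

*Step II: reduction to one block.* Let $Y_l$ consist of the coordinates $\mathcal K_l$ of the $y$-sample, and let $W$ be all the data outside $Y_1,\dots,Y_m$. Put $\theta_l=(j_l,v_l,\xi_l)$, and let $\theta_{-l}$ collect the $\theta_{l'}$ with $l'\ne l$.

The law of $W$ is the same under $P$ and $Q$. Under $Q$, the $Y_l$ are standard Gaussian and independent of each other and of $W$. Under $P$, they are independent given $(W,\theta_1,\dots,\theta_m)$, and the conditional law of $Y_l$ depends only on $(W,\theta_l)$. In particular, $Y_l$ is independent of $Y_1,\dots,Y_{l-1}$ given $(W,\theta_{-l})$. The chain rule and convexity of the Kullback–Leibler divergence yield
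$$\mathrm{KL}(P\|Q)\le\sum_{l=1}^m\mathbb E\,\mathrm{KL}\{P(Y_l\mid W,\theta_{-l})\,\|\,\Phi\}. \tag{A.4}$$

Fix $\theta_{-l}$. The coordinates used by the other blocks carry no information about block $l$, so we discard them. Then $j_l$ and the support of $v_l$ are uniform in pools of size at least $p/4$.

Let $f_1$ and $f_0$ be the densities, relative to $\Phi$, of $Y_l$ and the remaining part of $W$ under the two priors for this single block. We have $f_0=\mathbb E_\Phi(f_1\mid W)$. We also have $f_0\ge1/2$, since $\xi_l=0$ gives pure noise under the null prior. Therefore the $l$th term of (A.4) equals
$$\mathrm{KL}(f_1\|f_0)\le\mathbb E_\Phi\frac{(f_1-f_0)^2}{f_0}\le2(\mathbb E_\Phi f_1^2-\mathbb E_\Phi f_0^2).$$

*Step III: the second moment.* Take two independent copies of the parameters of this block. Put $\chi=\xi\xi'\mathbf 1\{j=j'\}$ and $\langle v,v'\rangle=\kappa/r$. Applying (A.2) to both samples shows that $\mathbb E_\Phi f_1^2-\mathbb E_\Phi f_0^2$ is the expectation of
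$$\Big(1-\frac{\alpha^2\chi\kappa}{r}\Big)^{-N}\bigg[\Big(1-\frac{(\alpha^2\chi+\beta^2\mathbf 1\{k=k'\})\kappa}{r}\Big)^{-N}-\Big(1-\frac{\alpha^2\chi\kappa}{r}\Big)^{-N}\bigg].$$
This expression vanishes unless $k=k'$ and $\kappa\ge1$. In that case it is at most $\exp\{(\eta L\chi+2)\kappa\}$, because $(1-z)^{-1}\le e^{2z}$ on $[0,1/2]$.

The variables $\mathbf 1\{k=k'\}$, $\chi$ and $\kappa$ are independent, with $P(k=k')=1/r$ and $P(\chi=1)\le4/p$. Put $\lambda=4r^2/p\le4p^{-2\eta}$. By (A.3),
$$\mathbb E_\Phi f_1^2-\mathbb E_\Phi f_0^2\le\frac1r\Big[\exp(e^2\lambda)-1+\frac4p\{\exp(e^2p^\eta\lambda)-1\}\Big]\lesssim\frac\lambda r\lesssim\frac rp.$$
Thus $\mathrm{KL}(P\|Q)\lesssim c_0$, with an implied constant that does not depend on $c_0$. By Pinsker's inequality, every test has risk at least $1-C\sqrt{c_0}-4/m$. This exceeds $\gamma$ when $c_0$ is small and $p$ is large. ∎

The alternative prior has $\|\Delta\|_a^a=2mrN^{-a/2}\asymp\nu_a$. It therefore also shows that $\nu_a$ is a lower bound for covariance separation.

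### A.2. Proof of Theorem 2.2

We use four lemmas, which are proved in Appendix B.

**Lemma A.1.** *There are constants $K,K'$ with the following property. Let $a\le A$ be a positive even integer, and let $M_1,M_2$ be deterministic with operator norms at most $2B$. If $\Delta=0$, then $P\{\mathcal U_a(M_1,M_2)>K\nu_a\}\le\gamma/8$. If $\|M_1\Delta M_2\|_a^a\ge K'\nu_a$, then $P\{\mathcal U_a(M_1,M_2)\le K\nu_a\}\le\gamma/8$.*

**Lemma A.2.** *There is a constant $K_0$ with the following property. If $S$ is the sample second-moment matrix of $n$ observations from $\mathcal N(0,\Sigma)$, $M$ is deterministic, and $\|\Sigma\|_{\rm op},\|M\|_{\rm op}\le B$, then $P[\Lambda\{M(S-\Sigma)\}>K_0]\le1/p$.*

Let $\mathcal A$ be the event that $\Lambda(S-\Sigma)\le K_0$ and $\Lambda(\Omega S-I)\le K_0$ in the first halves of both samples. Then $P(\mathcal A)\ge1-4/p$.

**Lemma A.3.** *On $\mathcal A$, in either sample, the symmetric matrix $\delta=\hat\Omega-\Omega$ has $2s$-sparse columns $\delta_j$, and $\|\delta\|_{\rm op}\le B$. Moreover, for $2s$-sparse vectors $u,w$, index sets $J$ with $|J|\le2s$, and $a\ge4$:*

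1. $\|\delta_j\|_2^2\lesssim b$;
2. $\|(\delta\Sigma w)_J\|_a^a\lesssim b^{a/2}\|w\|_2^a$;
3. $\|\delta u\|_2^2\lesssim b\|u\|_1\|u\|_2+b^{3/2}\|u\|_1^2$.

The next lemma bounds the accumulated bias. Put $F=\Delta\hat\Omega_y$ and $G=\hat\Omega_x\Delta\hat\Omega_y$.

**Lemma A.4.** *On $\mathcal A$, suppose that $\Lambda(\Delta)\le4K_0$ and $\Lambda(\hat\Omega_x\Delta)\le4K_0$. Then, for $4\le a\le A$,*
$$\|D\|_a^a\lesssim\|G\|_a^a+b^{a/2}s^{a/2-1}\|F\|_a^a+b^{(3a-5)/2}\|\Delta\|_F^2.$$

Condition on the first halves of the samples. Under the null hypothesis, Lemmas A.1 and A.2 bound the rejection probability by $3\gamma/8+4/p$.

Under the alternative, suppose that $\mathcal A$ holds. The same lemmas bound the acceptance probability by $\gamma/8+2/p$, unless all of the following hold:
$$\|\Delta\|_F^2\le K'\nu_2,\qquad \|F\|_A^A,\ \|G\|_A^A\le K'\nu_A,\qquad \Lambda(\Delta),\ \Lambda(\hat\Omega_x\Delta)\le4K_0. \tag{A.5}$$
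It remains to show that (A.5) forces $\|D\|_a^a\lesssim\psi_a$. For $a=2$, this follows from (1.1).

Now let $4\le a\le A$. We have $\|F\|_F^2,\|G\|_F^2\lesssim\nu_2$. Since $\log\nu_a$ is linear in $a$, Hölder's inequality gives $\|F\|_a^a,\|G\|_a^a\lesssim\nu_a$. The first two terms in Lemma A.4 are therefore $O(\psi_a)$. For the third term, $b\le L^{-2}$ and $a-3\ge(a-2)/2$ imply
$$b^{(3a-5)/2}\,\frac pn\le\frac pn\,b^{a-1}L^{-(a-2)/2}=\nu_as^{a-1}(L/n)^{a/2}.$$
For large $C$, the risk at separation $C\psi_a$ is thus at most $\gamma/2+10/p\le\gamma$. ∎

### A.3. Proof of Theorem 2.3

In each sample, let $\hat w_j$ minimize $\|w\|_1$ subject to $\|Sw-e_j\|_\infty\le K_0\sqrt{L/n}$. This is the linear program of [2], and we analyze it by the usual cone argument [1].

On $\mathcal A$, the vector $\Omega e_j$ is feasible. Hence $h=\hat w_j-\Omega e_j$ satisfies
$$\|h\|_1\le2\sqrt s\|h\|_2,\qquad h^\top Sh\le\|h\|_1\|Sh\|_\infty\lesssim\sqrt b\|h\|_2.$$
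Split $h$ into blocks of $s$ coordinates in decreasing order of magnitude. The Euclidean norms of the blocks sum to at most $\|h\|_2+\|h\|_1/\sqrt s\le3\|h\|_2$. It follows that $|h^\top(S-\Sigma)h|\lesssim\sqrt b\|h\|_2^2$. Since $b$ is small, $\|h\|_2\le K_1\sqrt b$ for a constant $K_1$.

Next find a symmetric matrix $\tilde\Omega$ with
$$\|\tilde\Omega\|_{\rm op}\le2B,\qquad \max_j\|\tilde\Omega e_j-\hat w_j\|_2\le2K_1\sqrt b.$$
On $\mathcal A$, the true $\Omega$ satisfies these convex constraints with a factor two to spare, so a solution can be found in polynomial time. Put $\tilde\Omega=I$ if either program fails.

The test $\tilde\phi_A$ rejects if any of the following holds:
$$\max_j\|(\tilde\Omega_x-\tilde\Omega_y)e_j\|_2>6K_1\sqrt b,\qquad \mathcal U_2(I,I)>K\nu_2,\qquad \mathcal U_A(\tilde\Omega_x,\tilde\Omega_y)>K\nu_A.$$
Algorithm 1 of [7] computes the U-statistics in $O(np^2)$ operations. Under the null hypothesis, the rejection probability is at most $\gamma/4+4/p$.

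Under the alternative, put $\tilde G=\tilde\Omega_x\Delta\tilde\Omega_y$ and $\tilde\delta=\tilde\Omega-\Omega$. On $\mathcal A$, the columns of $\tilde\delta$ have norm at most $3K_1\sqrt b$. The acceptance probability is then at most $\gamma/8$ unless
$$\max_j\|De_j\|_2\le12K_1\sqrt b,\qquad \|\Delta\|_F^2\le K'\nu_2,\qquad \|\tilde G\|_A^A\le K'\nu_A.$$
In that case
$$\tilde G-D=\tilde\delta_x\Sigma_xD+D\Sigma_y\tilde\delta_y+\tilde\delta_x\Delta\tilde\delta_y$$
has entries $O(b)$ and squared Frobenius norm $O(p/n)$. Hölder's inequality gives $\|\tilde G\|_a^a\lesssim\nu_a$ as before. Hence
$$\|D\|_a^a\lesssim\nu_a+b^{a-2}p/n=\nu_a\{1+(sL/\sqrt n)^{a-2}\}.\qquad∎$$

### A.4. Proof of Theorem 2.4

*Step I: the prior.* Again put $N=2n$. For small constants $c_0\le1/16$ and $c_1\le1/(3e)$, let
$$r=\lfloor s/2\rfloor,\qquad g=\lfloor c_1n/s\rfloor,\qquad m=\lfloor c_0p/(gr)\rfloor,\qquad \tau^2=1/(4eN).$$
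Our assumptions give $1\le g\le r$, $g\asymp n/s$ and $m\asymp p/n$.

Choose disjoint sets $\mathcal C,\mathcal K_1,\dots,\mathcal K_m$ with $|\mathcal C|=\lfloor p/3\rfloor$ and $|\mathcal K_l|=gr$. Independently, let $u_l$ be the indicator of a uniform $g$-subset of $\mathcal K_l$, and let $v_1,\dots,v_m$ be the indicators of uniform disjoint $r$-subsets of $\mathcal C$. Set
$$\Gamma=\tau\sum_lu_lv_l^\top,\qquad \Sigma_x=I,\qquad \Sigma_y=I+\Gamma+\Gamma^\top.$$
Each block has $g+r\le s$ coordinates, and $\|\Gamma\|_{\rm op}^2=\tau^2gr\le c_1$. Thus $\Omega_y\in\mathcal G(s)$ when $c_1$ is small. By (A.1),
$$\|D\|_a^a\ge mg^2(\tau^2r)^a\asymp\nu_a(s/\sqrt n)^{a-2}.$$

*Step II: the Hermite components.* Let $\bar\ell=\mathbb E\ell_\Gamma$ be the likelihood ratio of the mixture. The Hermite coefficients of $\ell_\Gamma$ have generating function $\exp\{\sum_it_i^\top(\Sigma_y-I)t_i/2\}$. Hence the odd components vanish, and the component of degree $2d$ is homogeneous of degree $d$ in $\Gamma$.

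Let $\Gamma'$ be an independent copy of $\Gamma$. Comparing coefficients of $z^d$ in (A.2), applied to $(z\Gamma,\Gamma')$, gives
$$\|\bar\ell^{(2d)}\|_{L^2(\Phi)}^2=\frac1{d!}\sum_{\pi}N^{\operatorname{cyc}(\pi)}\operatorname{tr}\{\Pi_\pi\,\mathbb E(\Gamma\Gamma'^\top)^{\otimes d}\}.$$
Here $\pi$ ranges over the permutations of $d$ objects, $\operatorname{cyc}(\pi)$ counts cycles, and $\Pi_\pi$ permutes the tensor factors.

The matrix $\mathbb E(\Gamma\Gamma'^\top)^{\otimes d}=(\mathbb E\Gamma^{\otimes d})(\mathbb E\Gamma^{\otimes d})^\top$ is positive semidefinite, and $\Pi_\pi$ is orthogonal. Each trace is therefore at most $\mathbb E\langle\Gamma,\Gamma'\rangle^d$. For $d\le N$, we also have $\sum_\pi N^{\operatorname{cyc}(\pi)}=N(N+1)\cdots(N+d-1)\le(2N)^d$. Consequently,
$$\|\bar\ell^{(2d)}\|_{L^2(\Phi)}^2\le\frac{(2e)^{-d}}{d!}\,\mathbb E\Big(\sum_l\kappa_{1l}\kappa_{2l}\Big)^d,\qquad \kappa_{1l}=\langle u_l,u_l'\rangle,\quad\kappa_{2l}=\langle v_l,v_l'\rangle. \tag{A.6}$$

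*Step III: the overlaps.* Condition on $\Gamma'$ and on the first $l-1$ blocks of $\Gamma$. Then $\kappa_{1l}$ and $\kappa_{2l}$ are independent. By (A.3), $P(\kappa_{il}=h)\le\lambda_i^h/h!$, where $\lambda_1=g/r$ and $\lambda_2=4r^2/p$.

Put $q_i=\log(1/\lambda_i)$. Then $q_1\ge\log(es^2/n)\ge1$ and $q_2\ge2\eta L\ge1$. For $h\ge1$ we have $e^{-q_i(h-1)}h^d\le\max(1,d/q_i)^d$. Therefore, for $d\ge1$,
$$\mathbb E\kappa_{il}^d\le2\lambda_i\max(1,d/q_i)^d.$$
If $1\le d\le q_1q_2$, then $\max(1,d/q_1)\max(1,d/q_2)\le d$, and so
$$\mathbb E(\kappa_{1l}\kappa_{2l})^d\le4\lambda_1\lambda_2d^d\le4\lambda_1\lambda_2e^dd!.$$

Let $d_0=\lfloor\eta L\log(es^2/n)\rfloor$, which is at most $\min(N,q_1q_2)$. Expand the power in (A.6), and apply the last bound successively to blocks $m,m-1,\dots,1$. This gives
$$\sum_{d=0}^{d_0}\|\bar\ell^{(2d)}\|_{L^2(\Phi)}^2\le\Big(1+4\lambda_1\lambda_2\sum_{d\ge1}2^{-d}\Big)^m\le e^{16c_0}.$$
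The component of degree zero equals one. By the Cauchy–Schwarz inequality, the prior average of $\mathbb Ef-\mathbb E_0f$ is at most $\{(e^{16c_0}-1)\operatorname{var}_0f\}^{1/2}$. Choose $c_0$ with $e^{16c_0}-1\le\gamma^2$. Some point in the support of the prior then has the required property. ∎

## Appendix B. Assisted Lemmas

### B.1. Proof of Lemma A.1

Put $M=M_1\Delta M_2$ and $\mu=\|M\|_a^a=\mathbb E\,\mathcal U_a(M_1,M_2)$. Let $V$ be the covariance matrix of the $p^2$ entries of $Z_1$. For a Gaussian vector, $\operatorname{var}(x^\top Tx)\le2\|\Sigma\|_{\rm op}^2\|T\|_F^2$, so $\|V\|_{\rm op}\lesssim1$. The entrywise power $V^{\circ q}$ is a principal submatrix of $V^{\otimes q}$, so it too has bounded operator norm.

Let $m_q$ be the vector with entries $M_{jk}^{a-q}$, where $0^0=1$. Hoeffding's variance formula [8] gives
$$\operatorname{var}\mathcal U_a=\sum_{q=1}^a\binom aq^2\binom nq^{-1}m_q^\top V^{\circ q}m_q\lesssim\sum_{q=1}^an^{-q}\|m_q\|_2^2.$$
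If $2(a-q)\ge a$, then $\|m_q\|_2^2\le\mu^{2-2q/a}$. Otherwise, Hölder's inequality gives
$$\|m_q\|_2^2\le\mu^{2-2q/a}p^{4q/a-2}\le\mu^{2-2q/a}p^{2q/a}.$$
Thus
$$\operatorname{var}\mathcal U_a\lesssim\sum_{q=1}^a\mu^{2-2q/a}\nu_a^{2q/a}.$$
This is $O(\nu_a^2)$ when $\mu=0$, and it is $O\{\mu^2(K')^{-2/a}\}$ when $\mu\ge K'\nu_a$ and $K'\ge1$. Both claims follow from Chebyshev's inequality, by choosing first $K$ and then $K'\ge2K$ large. ∎

### B.2. Proof of Lemma A.2

For fixed unit vectors $u,w$, the quantity $u^\top M(S-\Sigma)w$ is a centered average of products of two Gaussian variables with bounded variances. For $k\le n/L$ and $K_0\ge2$, Bernstein's inequality bounds the probability that its absolute value exceeds $(K_0/2)\sqrt{kL/n}$ by $2e^{-cK_0kL}$.

Taking $1/4$-nets on all supports bounds $\|M(S-\Sigma)\|_{(k)}$ by twice a maximum over at most $(9p)^{2k}$ pairs $(u,w)$. For large $K_0$, the sum $\sum_{k\ge1}2(9p)^{2k}e^{-cK_0kL}$ is at most $1/p$. ∎

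### B.3. Proof of Lemma A.3

On $\mathcal A$, the true matrix is feasible in the definition of $\hat\Omega$, so $\hat\Omega\in\mathcal G(s)$. This proves the first assertions. Since $2s\le n/L$, we also have
$$\|\delta S\|_{(2s)}+\|S-\Sigma\|_{(2s)}\lesssim\sqrt b.$$

For part 1,
$$B^{-1}\|\delta_j\|_2^2\le e_j^\top\delta S\delta_j-\delta_j^\top(S-\Sigma)\delta_j\lesssim\sqrt b\|\delta_j\|_2+\sqrt b\|\delta_j\|_2^2.$$
The last term can be absorbed into the left side because $b\le L^{-2}$.

For part 2, write $\delta\Sigma w=\delta Sw-z$, where $z=\delta(S-\Sigma)w$. We have $\|(\delta Sw)_J\|_2\lesssim\sqrt b\|w\|_2$, and hence
$$\|z_J\|_2\le\|\delta\Sigma w\|_2+\|(\delta Sw)_J\|_2\lesssim\|w\|_2.$$
Part 1 gives $\|z\|_\infty\lesssim b\|w\|_2$. Therefore $\|z_J\|_a^a\lesssim b^{a-2}\|w\|_2^a\le b^{a/2}\|w\|_2^a$, since $a\ge4$.

For part 3, expand
$$B^{-1}\|\delta u\|_2^2\le\sum_ju_j\,u^\top\delta S\delta_j-\sum_{j,l}u_ju_l\,\delta_l^\top(S-\Sigma)\delta_j.$$
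By part 1, the two sums are $O(b\|u\|_1\|u\|_2)$ and $O(b^{3/2}\|u\|_1^2)$, respectively. ∎

### B.4. Proof of Lemma A.4

Let $\mathcal D$ be the support of $D$, which is a symmetric set. Let $\mathcal D_k$ be the support of the $k$th column $d_k$, so that $|\mathcal D_k|\le2s$. By (1.1),
$$G=D+R_x+R_y^\top+T,\qquad R_x=\delta_x\Sigma_xD,\quad R_y=\delta_y\Sigma_yD,\quad T=\delta_x\Delta\delta_y.$$
It suffices to bound the three error matrices on $\mathcal D$. Put $z_k=\Delta\delta_ye_k$, and note that $\sum_k\|z_k\|_2^2\lesssim\|\Delta\|_F^2$.

*Step I: the linear errors.* We have $Fe_k=\Sigma_xd_k+z_k$. Since $d_k^\top\Sigma_xd_k\ge\|d_k\|_2^2/B$,
$$\|d_k\|_2/B\le\|(\Sigma_xd_k)_{\mathcal D_k}\|_2\le\|(Fe_k)_{\mathcal D_k}\|_2+\|(z_k)_{\mathcal D_k}\|_2.$$
The last norm is $O(b)$, by the bound on $\Lambda(\Delta)$ and part 1 of Lemma A.3. Hölder's inequality then gives
$$\|d_k\|_2^a\lesssim s^{a/2-1}\|Fe_k\|_a^a+b^{a-2}\|z_k\|_2^2.$$
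Apply part 2 of Lemma A.3 to each column, and use the symmetry of $\mathcal D$. We obtain
$$\|(R_x)_{\mathcal D}\|_a^a+\|(R_y^\top)_{\mathcal D}\|_a^a\lesssim b^{a/2}s^{a/2-1}\|F\|_a^a+b^{3a/2-2}\|\Delta\|_F^2. \tag{B.1}$$

*Step II: the quadratic error.* The entries of $\mathcal D$ with $|T_{jk}|\le2|(R_y^\top)_{jk}|$ are controlled by (B.1). Fix $k$, and let $t$ be the $k$th column of $T$ restricted to the remaining entries of $\mathcal D_k$. On these entries,
$$|T_{jk}|\le2|(T+R_y^\top)_{jk}|,\qquad\text{and}\qquad T+R_y^\top=\hat\Omega_x\Delta\delta_y.$$
The bounds on $\Lambda(\hat\Omega_x\Delta)$ and $\Lambda(\Delta)$, together with part 1 of Lemma A.3, give respectively
$$\|t\|_2\lesssim b,\qquad \|t\|_\infty\lesssim b^{3/2}.$$

Let $u$ be the $2s$-sparse vector with entries $u_j=t_j^3$. Then
$$\|u\|_1\le\|t\|_2\|t\|_4^2\lesssim b\|t\|_4^2,\qquad \|u\|_2\le\|t\|_\infty\|t\|_4^2\lesssim b^{3/2}\|t\|_4^2.$$
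Part 3 of Lemma A.3 yields $\|\delta_xu\|_2^2\lesssim b^{7/2}\|t\|_4^4$. Consequently,
$$\|t\|_4^4=u^\top Te_k=(\delta_xu)^\top z_k\lesssim b^{7/4}\|t\|_4^2\|z_k\|_2.$$
It follows that $\|t\|_4^4\lesssim b^{7/2}\|z_k\|_2^2$, and therefore
$$\|t\|_a^a\le\|t\|_\infty^{a-4}\|t\|_4^4\lesssim b^{(3a-5)/2}\|z_k\|_2^2.$$
Sum over $k$ and combine with (B.1). Since $b^{3a/2-2}\le b^{(3a-5)/2}$, the lemma follows. ∎

## References

[1] Bickel, P. J., Ritov, Y. and Tsybakov, A. B. (2009). Simultaneous analysis of Lasso and Dantzig selector. *Ann. Statist.* **37**.

[2] Cai, T. T., Liu, W. and Luo, X. (2011). A constrained $\ell_1$ minimization approach to sparse precision matrix estimation. *J. Amer. Statist. Assoc.* **106**.

[3] Cai, T. T. and Ma, Z. (2013). Optimal hypothesis testing for high dimensional covariance matrices. *Bernoulli* **19**.

[4] Cai, T. T. and Wu, Y. (2020). Statistical and computational limits for sparse matrix detection. *Ann. Statist.* **48**.

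[5] Gangrade, A., Nazer, B. and Saligrama, V. (2017). Lower bounds for two-sample structural change detection in Ising and Gaussian models. arXiv:1710.10366.

[6] Gao, C., Ma, Z. and Zhou, H. H. (2017). Sparse CCA: Adaptive estimation and computational barriers. *Ann. Statist.* **45**.

[7] He, Y., Xu, G., Wu, C. and Pan, W. (2021). Asymptotically independent U-statistics in high-dimensional testing. *Ann. Statist.* **49**. arXiv:1809.00411.

[8] Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.* **19**.

[9] Hopkins, S. (2018). *Statistical Inference and the Sum of Squares Method.* Ph.D. thesis, Cornell University.

[10] Kunisky, D., Wein, A. S. and Bandeira, A. S. (2019). Notes on computational hardness of hypothesis testing: Predictions using the low-degree likelihood ratio. arXiv:1907.11636.

[11] Li, J. and Chen, S. X. (2012). Two sample tests for high-dimensional covariance matrices. *Ann. Statist.* **40**.

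[12] Ren, Z., Sun, T., Zhang, C.-H. and Zhou, H. H. (2015). Asymptotic normality and optimalities in estimation of large Gaussian graphical models. *Ann. Statist.* **43**.

[13] Xia, Y., Cai, T. and Cai, T. T. (2015). Testing differential networks with applications to the detection of gene-gene interactions. *Biometrika* **102**.

[14] Xie, J. and Huang, D. (2026). Linear functional testing with general loadings in sparse regression: Separation rates and computational barriers. arXiv:2605.21360.

[15] Zhang, Y., Wang, R. and Shao, X. (2023). Adaptive testing for high-dimensional data. arXiv:2303.08197.

[16] Zhao, S. D., Cai, T. T. and Li, H. (2014). Direct estimation of differential networks. *Biometrika* **101**.
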